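# Sparse Distributions Without Loss: 1.55k Coordinates or Two Independent Sets Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a distribution onto the distributions supported on $k$ coordinates is hard even to approximate. Zhang, Khanna, Kyrillidis and Koyejo asked which targets and which constraints make such projections tractable. We study the Kullback–Leibler (KL) projection of any target whose support pattern has a log-concave generating polynomial, and we determine how much the support must grow before the loss disappears. A polynomial-time algorithm matches the best $k$-sparse distribution with $Ck$ coordinates for every $C>C^\star=1.5422\ldots$, while every $C<C^\star$ requires exponential oracle cost. Under an arbitrary matroid constraint, a union of two independent sets suffices, and one independent set does not. The method extends, still without loss, to several matroid constraints and to smooth convex penalties on the marginals.

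## 1 Introduction

A sparse approximation of a distribution $q$ on $\mathbb R^n$ is a nearby distribution that lives on a few coordinates. Such approximations are used to construct priors and to approximate posteriors, under cardinality constraints [2] and under matroid constraints [3]. Zhang et al. [1] proposed iterative hard thresholding for minimizing convex functionals over sparse distributions. They showed that its $\ell_2$ projection step is NP-hard and inapproximable, and they proved convergence up to an additive error that does not vanish. They asked for larger classes of constraints with tractable projections, for better conditions under which projections are nearly optimal, and for extensions to continuous measures.

Existing guarantees for the KL projection lose a great deal. The greedy methods of [2, 3] use submodularity to capture a constant fraction of a normalized logarithm of the retained mass, so the mass itself can be exponentially smaller than optimal. Running greedy until it reaches the optimum costs a logarithmic factor in the support [4, 5].

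For determinantal targets the projection is a determinant maximization problem. Nikolov [6] gave an $e^k$-approximation under a cardinality constraint. For matroid constraints in dimension $d$, estimation algorithms [8, 9, 10] were followed by a $d^{O(d)}$-approximation [11]. Recently, $e^{O(d)}$-approximations were obtained for partition matroids [12, 13] and for general matroids [14, 15]. These algorithms respect the constraint and lose an exponential factor.

We ask instead for the smallest enlargement of the support at which nothing is lost. Our structural assumption is log-concavity of a generating polynomial. It covers product measures, determinantal processes, all strongly Rayleigh measures and matroid measures, with discrete or continuous nonzero values. Our contributions are as follows.

- For cardinality constraints we find the exact trade-off. With $Ck$ coordinates, the best achievable excess KL divergence is $\max\{0,1-h(C)\}\,k$ to leading order, where $h(C)=C\ln C-(C-1)\ln(C-1)$ (Theorems 1 and 2).
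- For every matroid, we find two independent sets whose union is as good as the best independent set (Theorem 3).
- For $\ell$ matroids and a $\beta$-smooth convex penalty, we reach the optimum while violating each matroid by a factor $O(\ell+\beta)$ (Theorem 4).

Several ingredients come from earlier work. The relaxation is a variant of the saddle-point and entropy relaxations of [8, 9, 10]. For homogeneous determinants with repetitions allowed, the exponent $h(C)-1$ can be read off the sampling arguments of [6, 7]. The rounding walks inside faces of a polytope, as in [18, 19], and the penalty in Theorem 2 is a Bethe-type correction [20]. We also use Fujishige's decomposition [21], iterative refinement [22], and the hidden-set method for oracle lower bounds [23]. The new steps are a bound on the number of directions in which rounding is expensive (Lemma 2), the potential that yields two independent sets, and the hard log-concave instances.

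## 2 Problem statement

**Preliminaries.** For $\mathcal S\subseteq[n]$, let $\mathcal X_{\mathcal S}=\{x\in\mathbb R^n:\operatorname{supp}(x)\subseteq\mathcal S\}$, and let $\mathcal P_{\mathcal S}$ be the set of probability measures on $\mathcal X_{\mathcal S}$. We write $1_{\mathcal S}$ for the indicator vector and $u(\mathcal S)=\sum_{i\in\mathcal S}u_i$. Norms are Euclidean. Products, exponentials and logarithms of vectors are taken entrywise.

The *pattern* of $x$ is $Y=1_{\operatorname{supp}(x)}$. The vector $m(p)=\mathbb E_p Y$ lists the probabilities that the coordinates are nonzero.

**Definition 1 (Distribution sparsity [1, 2, 3]).** For a family $\mathcal I$ of supports, $\mathcal D_{\mathcal I}=\bigcup_{\mathcal S\in\mathcal I}\mathcal P_{\mathcal S}$. The family of sets of size at most $k$ gives the $k$-sparse distributions $\mathcal D_k$.

We take $\mathcal I$ to be the common independent sets of $\ell$ loopless matroids, given by independence oracles. Loops can be removed beforehand by conditioning those coordinates to be zero.

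**Problem setting.** Given a probability measure $q$ on $\mathbb R^n$, we consider
$$F^\star=\min_{p\in\mathcal D_{\mathcal I}}F[p],\qquad F[p]=\mathrm{KL}(p\|q)+G(m(p)).\tag{1}$$
Write $F(\mathcal S)=\min_{p\in\mathcal P_{\mathcal S}}F[p]$. This inner problem is convex, so the task is to choose $\mathcal S$.

When $G=0$, problem (1) is the KL projection. The best $p\in\mathcal P_{\mathcal S}$ is then $q$ conditioned on $\mathcal X_{\mathcal S}$, and $F(\mathcal S)=-\ln q(\mathcal X_{\mathcal S})$.

**Assumption 1 (Log-concavity).** The polynomial $g(w)=\mathbb E_q\prod_{i\in\operatorname{supp}(x)}w_i$ has a concave logarithm on $\mathbb R^n_{>0}$. Given $w\ge0$ and $\xi\in(0,1]$, an oracle returns $g(w)$ within a factor $e^{\pm\xi}$, at cost $1/\xi$.

Note that $q(\mathcal X_{\mathcal S})=g(1_{\mathcal S})$. Log-concavity holds for the families listed in the introduction [9, 16]. The oracle is a determinant for determinantal processes, and [17] supplies it for matroid measures.

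**Assumption 2 (Smoothness).** The function $G:[0,1]^n\to\mathbb R_{\ge0}$ is convex. Its gradient can be evaluated, is $\beta$-Lipschitz, and has norm at most $L$.

We are given a bound $U\ge F^\star$ and an accuracy $\epsilon\in(0,1]$. "Polynomial" means polynomial in $n,\ell,\beta,L,U$ and $1/\epsilon$. Running time counts arithmetic operations and oracle cost.

## 3 Algorithms

All our upper bounds use the following scheme, with different choices of the scale $C$, the polytope $Q$ and the penalty $\Pi$. Appendix A defines the relaxation and the potential $V$.

> **Algorithm 1 (Relax, scale and walk).**
> 1. Solve a convex relaxation to obtain marginals $m^0$ and a fractional support $z\ge m^0$.
> 2. Select every coordinate with $Cz_i\ge1$. Start each other coordinate at $u_i=Cz_i$.
> 3. While the face of $Q$ containing $u$ has large dimension, move inside it along a direction in which $V+\Pi$ is concave.
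> 4. Return $\operatorname{supp}(u)$.

Scaling by $C$ earns a credit of $\ln C$ per unit of marginal mass on the unselected coordinates. This credit must pay for the rounding.

Under Assumption 1, the pattern covariance of every exponential tilt of $q$ equals $\operatorname{diag}(m)$ minus a positive semidefinite matrix with diagonal entries $m_i^2$. A trace bound then shows that the marginals are expensive to move in only a few directions. A face of larger dimension always contains a direction that the credit can pay for.

### 3.1 Limits on tractability

Recall that $h(C)=C\ln C-(C-1)\ln(C-1)$. This function increases from $h(1)=0$. Let $C^\star=1.5422\ldots$ solve $h(C^\star)=1$.

**Theorem 1.** *Fix $C\in[1,C^\star)$ and $\gamma>0$. Let $k$ be large, $n=k^3$ and $G=0$, and consider projection onto $\mathcal D_k$. Suppose a randomized algorithm has oracle cost at most $e^k$ and returns $\mathcal S$ with $|\mathcal S|\le Ck$. Then on some instance satisfying Assumption 1, with $U=3k\ln k$,*
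$$F(\mathcal S)\ge F^\star+(1-h(C)-\gamma)k$$
*with probability $1-o(1)$.*

*Sketch of proof:* We hide a $k$-set whose weight is $e^{k-o(k)}$ times the typical weight. The weights rise toward it slowly enough to preserve log-concavity. Complete proofs of all theorems are in the appendices.

### 3.2 When rounding is lossless

The lower bound is attained along the whole curve.

**Theorem 2.** *Fix $C>1$ and $\gamma>0$. Suppose Assumption 1 holds and $G=0$, and consider projection onto $\mathcal D_k$. In polynomial time we can find $\mathcal S$ with $|\mathcal S|\le Ck$ and*
$$F(\mathcal S)\le F^\star+\max\{0,\,1-h(C)+\gamma\}\,k+\epsilon .$$
*In particular, $F(\mathcal S)\le F^\star+\epsilon$ is achievable for every $C>C^\star$.*

A general matroid can have many tight constraints at once, which leaves the walk far fewer directions. Even so, the smallest possible number of independent sets is enough.

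**Theorem 3.** *Suppose Assumption 1 holds, $G=0$, and $\mathcal I$ consists of the independent sets of a matroid. In polynomial time we can find $\mathcal S_1,\mathcal S_2\in\mathcal I$ with*
$$q(\mathcal X_{\mathcal S_1\cup\mathcal S_2})\ \ge\ e^{-\epsilon}\max_{\mathcal S\in\mathcal I}q(\mathcal X_{\mathcal S}).$$

By Theorem 1 with $C=1$, a single independent set must lose a factor $e^{k-o(k)}$ in the worst case, already for a uniform matroid of rank $k$.

### 3.3 General objectives and constraints

With two matroid constraints, it is NP-hard to find any feasible support with a finite objective. Indeed, taking $q$ uniform on the bases of a third matroid encodes three-matroid intersection. A bounded violation removes this obstacle, even when a penalty is present.

**Theorem 4.** *Under Assumptions 1 and 2, in polynomial time we can find $\mathcal S$ with $F(\mathcal S)\le F^\star+\epsilon$ such that, in each of the $\ell$ matroids, $\mathcal S$ is a union of $2\ell+3+\lceil6\beta\rceil$ independent sets.*

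The violation does not depend on $n$, the ranks, $\epsilon$ or $L$.

## 4 Applications

**Sensor selection and Bayesian design.** Let $A\succeq0$, and give each pattern $\mathcal T$ probability proportional to the principal minor $\det A_{\mathcal T}$. Then $g(w)$ is proportional to $\det(I+A^{1/2}\operatorname{diag}(w)A^{1/2})$, which is log-concave. We may take $U=\ln\det(I+A)$.

The projection maximizes the Gaussian information gain $\frac12\ln\det(I+A_{\mathcal S})$. Hence $1.55k$ efficiently chosen sensors are as informative as the best $k$, up to $\epsilon$. This replaces the logarithmic factor of the greedy analysis [4, 5] by a constant. Under a matroid constraint, two feasible designs together match the best one.

**Total variation.** The total variation distance from $q$ to $\mathcal P_{\mathcal S}$ is $1-q(\mathcal X_{\mathcal S})$. The lossless guarantees of Theorems 2 and 3 therefore also hold for this distance.

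**The $\ell_2$ projection.** For a distribution $q$ on the finite lattice of [1], the squared $\ell_2$ distance to $\mathcal P_{\mathcal S}$ is
$$\sum_{x\notin\mathcal X_{\mathcal S}}q(x)^2+\frac{(1-q(\mathcal X_{\mathcal S}))^2}{|\mathcal X_{\mathcal S}|},$$
where $\mathcal X_{\mathcal S}$ is now restricted to the lattice. Suppose both $q$ and $q^2/\|q\|^2$ satisfy Assumption 1, as happens for matroid bases with product weights. Apply Theorem 2 to each, take the union, and pad it to size at least $k$. The two runs control the two terms. This gives at most $3.1k$ coordinates, with squared error at most the optimum over $\mathcal D_k$ plus $\epsilon(\|q\|^2+2/|\mathcal X_{[k]}|)$.

## 5 Conclusion and Future Work

For log-concave targets, a small constant enlargement of the support removes the entire loss of sparse KL projection. We have identified that constant for cardinality constraints, and the optimal number of independent sets for matroids.

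Three questions remain. Theorem 1 is an oracle bound for the whole class, so explicit determinantal targets might admit a smaller constant. We do not know the best dependence on $\ell$ and $\beta$ in Theorem 4. Finally, our running times are large polynomials and we have run no experiments, so a practical implementation is open.

## References

[1] J. Y. Zhang, R. Khanna, A. Kyrillidis, O. Koyejo. Learning sparse distributions using iterative hard thresholding. NeurIPS 2019.

[2] O. Koyejo, R. Khanna, J. Ghosh, R. Poldrack. On prior distributions and approximate inference for structured variables. NeurIPS 2014.

[3] R. Khanna, J. Ghosh, R. Poldrack, O. Koyejo. Information projection and approximate inference for structured sparse variables. AISTATS 2017.

[4] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

[5] V. Tzoumas, A. Jadbabaie, G. Pappas. Sensor placement for optimal Kalman filtering. arXiv:1509.08146.

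[6] A. Nikolov. Randomized rounding for the largest simplex problem. STOC 2015.

[7] M. Singh, W. Xie. Approximate positive correlated distributions and approximation algorithms for D-optimal design. SODA 2018.

[8] A. Nikolov, M. Singh. Maximizing determinants under partition constraints. STOC 2016.

[9] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. FOCS 2018.

[10] V. Madan, A. Nikolov, M. Singh, U. Tantipongpipat. Maximizing determinants under matroid constraints. FOCS 2020.

[11] A. Brown, A. Laddha, M. Pittu, M. Singh. Efficient determinant maximization for all matroids. arXiv:2211.10507.

[12] Y. Sun, J. Vondrák. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.

[13] N. Bansal, Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.

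[14] Iterative rounding for determinant maximization and real stable polynomials. arXiv:2612.11506.

[15] An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209.

[16] P. Brändén, J. Huh. Lorentzian polynomials. Annals of Mathematics, 2020.

[17] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. STOC 2019.

[18] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Applied Mathematics, 1981.

[19] A. Ageev, M. Sviridenko. Pipage rounding. Journal of Combinatorial Optimization, 2004.

[20] D. Straszak, N. Vishnoi. Belief propagation, Bethe approximation and polynomials. IEEE Transactions on Information Theory, 2019.

[21] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research, 1980.

[22] A. Linhares, N. Olver, C. Swamy, R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. arXiv:1811.09027.

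[23] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM Journal on Computing, 2011.

[24] A. Schrijver. *Combinatorial Optimization.* Springer, 2003.

[25] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

## A The Rounding Procedure

### A.1 Basic facts

Let $\mu$ be the law of the pattern under $q$. Among measures $p$ with pattern law $\nu$, the divergence $\mathrm{KL}(p\|q)$ is smallest when $dp/dq=\nu(Y)/\mu(Y)$, and it then equals $\mathrm{KL}(\nu\|\mu)$. So we work with pattern laws throughout.

Put $\Lambda(\theta)=\ln g(e^\theta)$. The Gibbs variational principle states that
$$\Lambda(\theta)=\max_\nu\{\langle\theta,m(\nu)\rangle-\mathrm{KL}(\nu\|\mu)\}.\tag{2}$$
The maximum is attained at the tilt $\nu\propto e^{\langle\theta,Y\rangle}\mu$. The gradient and Hessian of $\Lambda$ are the mean $m$ and covariance $\Sigma$ of this tilt. The oracle gives both to inverse polynomial accuracy, by setting one or two entries of $w=e^\theta$ to zero. The third partial derivatives of $\Lambda$ are bounded by $1$ in absolute value.

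Since $\operatorname{diag}(w)\nabla^2\ln g(w)\operatorname{diag}(w)=\Sigma-\operatorname{diag}(m)$, Assumption 1 gives
$$R_0:=\operatorname{diag}(m)-\Sigma\succeq0,\qquad (R_0)_{ii}=m_i^2.\tag{3}$$

We use three standard facts about a matroid with rank function $\mathrm{rk}$ [24].

- Its polytope is $\{z\ge0:z(\mathcal T)\le\mathrm{rk}(\mathcal T)\text{ for all }\mathcal T\}$, and admits polynomial-time separation.
- For an integer $C$, if $1_{\mathcal S}/C$ lies in the polytope, then $\mathcal S$ can be partitioned efficiently into $C$ independent sets.
- At any point of the polytope, the indicators of a maximal chain of tight sets span the indicators of all tight sets. We call the successive differences of such a chain *blocks*.

Let $P$ be the intersection of the $\ell$ matroid polytopes.

### A.2 The relaxation

**Lemma 1.** *Given $\iota\in(0,1)$, in time polynomial also in $1/\iota$ we can find $0<m^0\le z\in P$ such that some law $\nu^0$ satisfies $\|m(\nu^0)-m^0\|\le\iota$ and*
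$$\mathrm{KL}(\nu^0\|\mu)+G(m^0)\le F^\star+\sum_i m_i^0\ln z_i+\iota.\tag{4}$$

*Proof.* For small $\tau>0$, define on the polytope $\{(m,z):\tau\mathbf 1\le m\le z\in P\}$ the function
$$\begin{aligned}H(m,z)&=G(m)+\max_\theta\Big\{\langle\theta,m\rangle-\ln g(ze^\theta)-\tfrac\tau2\|\theta\|^2\Big\}\\&=G(m)+\min_\nu\Big\{\mathrm{KL}(\nu\|\mu)-\langle m(\nu),\ln z\rangle+\tfrac1{2\tau}\|m(\nu)-m\|^2\Big\}.\end{aligned}$$
The two expressions agree by (2) and the minimax theorem. The first is convex in $(m,z)$ by Assumption 1.

The inner maximization is smooth and $\tau$-strongly concave. Hence the gradient $\nabla H=(\nabla G(m)+\theta,\,-m(\nu)/z)$ can be approximated efficiently, and it has a polynomial Lipschitz constant. The Frank–Wolfe method therefore minimizes $H$ to accuracy $\tau$ in time polynomial also in $1/\tau$. Call the result $(m^0,z)$, with inner minimizer $\nu^0$.

Let $\nu^\star$ be optimal for (1), with support set $\mathcal S^\star\in\mathcal I$. The pair
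$$\big((1-n\tau)m(\nu^\star)+\tau\mathbf 1,\ (1-n\tau)1_{\mathcal S^\star}+\tau\mathbf 1\big)$$
is feasible because singletons belong to $\mathcal I$. Using $\nu^\star$ in the second expression at this pair gives $H(m^0,z)\le F^\star+O((1+L)n^3\tau)$. This is at most $U+1$ for small $\tau$.

All terms of the second expression are nonnegative, so $\|m(\nu^0)-m^0\|\le\sqrt{2\tau(U+1)}$. Replacing $m(\nu^0)$ by $m^0$ in the term containing $\ln z$ costs at most $\sqrt{2n\tau(U+1)}\ln(1/\tau)$. An inverse polynomial $\tau$ gives the claim. ∎

### A.3 The potential

Fix $C>1$ and a pair $(m^0,z)$ as in Lemma 1. Put $r_i=m_i^0/z_i\in(0,1]$. Call $i$ *light* if $Cz_i<1$, and *heavy* otherwise.

A *state* is a vector $u$ with $u_i\in[0,1]$ for light $i$ and $u_i\in[1,2]$ for heavy $i$. Write $\mathcal N(u)=\{i:0<u_i<1\}$. An *initial state* $u^0$ is any state with $u_i^0=Cz_i$ on the light coordinates. The credit earned by scaling is
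$$\Delta=\sum_{i\text{ light}}m_i^0\ln C+\sum_{i\text{ heavy}}m_i^0\ln(1/z_i).$$

Let $U'=U+2n+1$. We choose three inverse polynomial parameters in this order: a sufficiently small $\delta$, then $\eta=\delta^{10}/(2U')$, then a sufficiently small $\iota$.

Each light coordinate has a target marginal $t_i(u)$. Set $y_i=\delta+(1-\delta)u_i$, and let $y_i^0\ge Cz_i$ be its initial value. Call a light coordinate *active* if $m_i^0\ge\delta$.

- For active $i$, let $t_i(u)=b_iy_i$, where $b_i=m_i^0/y_i^0\in[\delta,\,r_i/C]$.
- For the other light coordinates, let $t_i(u)=m_i^0$.

Let $\bar G(m)=G(m^0)+\langle\nabla G(m^0),m-m^0\rangle+\frac\beta2\|m-m^0\|^2$, so that $\bar G\ge G$. The potential is
$$V(u)=\min_\nu\Big\{\mathrm{KL}(\nu\|\mu)+\bar G(m(\nu))+\frac1{2\eta}\sum_{i:\,u_i<1}\big(m_i(\nu)-t_i(u)\big)^2\Big\}-\sum_{i\text{ active}}t_i(u)\ln y_i.\tag{5}$$
Every term contributes a nonnegative amount. We write $V_u(\cdot)$ for the same formula with the index set $\{i:u_i<1\}$ held fixed.

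**Lemma 2.** *The potential has the following properties.*

*(a) $V(u^0)\le F^\star-\Delta+\epsilon/4$.*

*(b) If $V(u)\le U'$, then $F(\operatorname{supp}u)\le V(u)+\epsilon/4$.*

*(c) The function $V_u$ has polynomially bounded third derivatives on the states. Its gradient and Hessian can be computed to inverse polynomial accuracy.*

*(d) Suppose $V(u)\le U'$ and $a_i\in(0,C]$. Consider vectors $v$ that vanish on the light coordinates outside $\mathcal N(u)$. Any subspace of such vectors on which the form*
$$v^\top\nabla^2V_u(u)\,v-\sum_{i\in\mathcal N(u)}\frac{r_i}{Ca_i}v_i^2$$
*is positive definite has dimension at most*
$$\frac{1+2\beta}{C}\sum_{i\in\mathcal N(u)}r_i(u_i+a_i)+10^{-3}.\tag{6}$$

*Proof.* (a) Use $\nu^0$ in (5). We have $t_i(u^0)=m_i^0$, and the final term of (5) is at most $-\sum_{i\text{ light}}m_i^0\ln(Cz_i)$. Together with (4), this gives
$$V(u^0)\le F^\star-\Delta+(1+L)\iota+(\beta+1/\eta)\iota^2/2.$$

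(b) Let $\nu$ attain the minimum in (5), and write $\tilde m=m(\nu)$. Then $F[\nu]\le V(u)$, and
$$|\tilde m_i-t_i|\le\sqrt{2\eta U'}=\delta^5\qquad\text{whenever }u_i<1.\tag{7}$$
If $u_i=0$, then $t_i\le\delta$. So $\nu$ gives mass $\alpha\le2n\delta$ to patterns not contained in $\operatorname{supp}u$.

Let $\nu'$ be $\nu$ conditioned on the complementary event. Splitting the divergence over the two events gives
$$(1-\alpha)\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\nu\|\mu)-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha).$$
The value of $G$ changes by at most $L\sqrt n\,\alpha$. For small $\delta$, it follows that $F[\nu']\le F[\nu]+\epsilon/4$.

(c) Let $\mathcal L=\{i:u_i<1\}$, and let $J(t)$ be the minimum in (5) as a function of $t\in\mathbb R^{\mathcal L}$. Write $\psi=\sqrt\beta\,\omega-\nabla G(m^0)$. By (2) and the minimax theorem,
$$J(t)=G(m^0)+\max_{\theta\in\mathbb R^{\mathcal L},\ \omega\in\mathbb R^n}\Big\{\langle\theta,t\rangle+\langle\psi,m^0\rangle-\Lambda(\theta+\psi)-\tfrac\eta2\|\theta\|^2-\tfrac12\|\omega\|^2\Big\},$$
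where $\theta$ is padded with zeros. The objective is $\eta$-strongly concave, with polynomially bounded second and third derivatives. So the maximizer can be approximated efficiently, and implicit differentiation bounds the third derivatives of $J$ polynomially.

The minimizer $\nu$ is the tilt at $\theta+\psi$. Let $\Sigma$ be its covariance. We have $\nabla J=\theta$, and a Schur complement gives $\nabla^2J=M^{-1}$, where
$$M=\big[\operatorname{diag}(\tilde m)+\eta I-R\big]_{\mathcal L\mathcal L}\succeq\eta I,\qquad R=R_0+\beta\,\Sigma(I+\beta\Sigma)^{-1}\Sigma .$$
The final term of (5) is explicit and has $y_i\ge\delta$. This proves (c).

(d) By (3), $R\succeq0$ and $0\preceq R_0\preceq I$. Hence
$$(\Sigma^2)_{ii}=\tilde m_i^2-2\tilde m_i^3+(R_0^2)_{ii}\le2\tilde m_i^2,\qquad\text{and so}\qquad R_{ii}\le(1+2\beta)\tilde m_i^2 .$$

Let $\mathcal A$ be the set of active coordinates in $\mathcal N(u)$. Moving along $v$ changes the targets at the rate $\dot t_i=(1-\delta)b_iv_i$ on $\mathcal A$, and $\dot t_i=0$ elsewhere. For $i\in\mathcal A$, put
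$$c_i=r_ia_i/C\le1,\qquad 1/d_i=1/t_i+1/c_i .$$
Put $d_i=0$ on $\mathcal L\setminus\mathcal A$.

The final term of (5) contributes $-\sum_{\mathcal A}\dot t_i^2/t_i$ to the form. Also $b_i\le r_i/C$ implies $r_iv_i^2/(Ca_i)\ge\dot t_i^2/c_i$. Writing $\zeta=M^{-1}\dot t$, the form is therefore at most
$$\dot t^\top M^{-1}\dot t-\sum_{i\in\mathcal A}\frac{\dot t_i^2}{d_i}\ \le\ \zeta^\top M\zeta-2\zeta^\top\dot t+\sum_id_i\zeta_i^2\ =\ \zeta^\top(R_{\mathcal L\mathcal L}-E)\zeta .$$
Here $E=\operatorname{diag}(\tilde m_i+\eta-d_i)_{i\in\mathcal L}$.

For $i\in\mathcal A$ we have $t_i\ge\delta^2$, so $t_i-d_i=t_i^2/(t_i+c_i)\ge\delta^4/2$. By (7), $E_{ii}>0$ and
$$\frac{\tilde m_i^2}{E_{ii}}\le t_i+c_i+O(\delta)\le\frac{r_i}{C}(u_i+a_i)+O(\delta).$$
For $i\in\mathcal L\setminus\mathcal A$ we have $E_{ii}>0$ and $\tilde m_i^2/E_{ii}\le\tilde m_i\le2\delta$.

Suppose the form is positive definite on a subspace of dimension $j$. The map $v\mapsto\zeta$ is injective there, so the positive semidefinite matrix $E^{-1/2}R_{\mathcal L\mathcal L}E^{-1/2}$ has at least $j$ eigenvalues above $1$. Thus $j$ is at most its trace, $\sum_{i\in\mathcal L}R_{ii}/E_{ii}$. For small $\delta$, this trace is at most (6). ∎

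### A.4 The walk

A *penalty* is a function $\Pi\ge0$ on states with the following property. At each state $u$ with $\mathcal N(u)\ne\emptyset$, there is an explicit function $\Pi_u\ge\Pi$ such that:

- $\Pi_u(u)=\Pi(u)$, and $\Pi_u$ has polynomially bounded third derivatives;
- $\nabla^2\Pi_u(u)$ is diagonal, with entries $-r_i/(Ca_i(u))$ on light coordinates and $0$ on heavy ones, where $a_i(u)\in(0,C]$.

Let $Q$ be a polytope of states defined by coordinate bounds and by matroid or sum constraints. Let $\dim(u)$ be the dimension of the smallest face of $Q$ containing $u$. We can compute this face, and intersect lines with $Q$, in polynomial time [25].

**Lemma 3.** *Let $u\in Q$ and $\epsilon'\in(0,1)$ satisfy $(V+\Pi)(u)+\epsilon'\le U'$. In time polynomial also in $1/\epsilon'$, we can find $u'$ in the smallest face containing $u$ such that $(V+\Pi)(u')\le(V+\Pi)(u)+\epsilon'$, and either $\mathcal N(u')=\emptyset$ or*
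$$\dim(u')\le\frac{1+2\beta}{C}\sum_{i\in\mathcal N(u')}r_i\big(u_i'+a_i(u')\big)+10^{-3}.\tag{8}$$

*Proof.* Put $\lambda=\epsilon'/(5n)$, and track the function $V+\Pi-\lambda\|\cdot\|^2$. Suppose the current state $u$ meets neither stopping condition.

Let $W=V_u+\Pi_u-\lambda\|\cdot\|^2$. It equals the tracked function at $u$. It also dominates the tracked function on the current face, because light coordinates equal to $1$ stay there, and deleting a square from (5) cannot increase $V$.

By Lemma 2(d), some unit vector parallel to the face has curvature at most $-2\lambda$ under $W$. By Lemma 2(c), there is an inverse polynomial step length $s_0\le1$ for which we can compute a direction $v$ parallel to the face with the following two properties.

- The second derivative of $s\mapsto W(u+sv)$ is at most $-\lambda$ for all feasible $s\in[0,s_0]$.
- Its derivative at $0$ is at most $\lambda s_0/4$. This is arranged by choosing the sign of $v$.

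Move by $s_0$, or to the boundary of the face if that comes first. A full step lowers the tracked function by at least $\lambda s_0^2/4$. A shortened step raises it by at most $\lambda s_0^2/4$ and lowers the dimension, so there are at most $n$ shortened steps.

Since $\|u\|^2\le4n$, the value of $V+\Pi$ never exceeds its starting value by more than $5n\lambda=\epsilon'$. In particular, $V\le U'$ throughout. Since $V+\Pi\ge0$, the number of full steps is polynomial. ∎

Suppose we start from $u^0$ with $\Pi(u^0)-\Delta\le2n$, and apply Lemma 3 one or more times with total error $\epsilon/2$. By Lemma 2(a) and (b), the final state satisfies
$$F(\operatorname{supp}u)\le F^\star+\Pi(u^0)-\Delta+\epsilon.\tag{9}$$

## B Proof of Theorem 1

**The instances.** Put $j_0=\lceil6k/\ln k\rceil$. Define $\phi(0)=1$ and
$$\frac{\phi(j+1)}{\phi(j)}=\max\Big\{1,\frac{k-j_0}{k-j}\Big\}\qquad(0\le j<k).$$
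Then $\phi$ is nondecreasing and equals $1$ for $j\le j_0$. Its largest value is $\phi(k)=(k-j_0)^{k-j_0}/(k-j_0)!$, which is at most $e^k$ and equals $e^{k-o(k)}$.

For a $k$-set $\mathcal T$, define
$$f_{\mathcal T}(w)=\sum_{|\mathcal Y|=k}\phi(|\mathcal Y\cap\mathcal T|)\prod_{i\in\mathcal Y}w_i,\qquad f_0(w)=\sum_{|\mathcal Y|=k}\prod_{i\in\mathcal Y}w_i .$$
Normalize them to generating polynomials $g_{\mathcal T}$ and $g_0$.

**Log-concavity.** We use three results of [16].

1. A form $\sum_jc_ja^jb^{k-j}$ with positive coefficients is Lorentzian if $c_j/\binom kj$ is a log-concave sequence.
2. Polarization preserves the Lorentzian property. It replaces each power of a variable by the normalized elementary symmetric polynomial of that degree in a group of new variables.
3. Lorentzian polynomials are log-concave on the positive orthant.

The polynomial $f_{\mathcal T}$ is the polarization, over $\mathcal T$ and its complement, of the form with $c_j=\phi(j)\binom kj\binom{n-k}{k-j}$. Consecutive ratios of $c_j/\binom kj$ equal
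$$\frac{\max\{k-j,\ k-j_0\}}{n-2k+j+1},$$
which decreases in $j$. Hence $g_{\mathcal T}$ is log-concave.

**Hiding.** Choose $\mathcal T$ uniformly at random. For a fixed $k$-set $\mathcal Y$,
$$\mathbb P\{|\mathcal Y\cap\mathcal T|\ge j_0\}\le(k^2/n)^{j_0}\le e^{-6k}.$$
So $Z:=\mathbb E\,\phi(|\mathcal Y\cap\mathcal T|)\le1+e^{-5k}$. By symmetry, $f_{\mathcal T}(\mathbf 1)=Zf_0(\mathbf 1)$.

For every fixed $w\ge0$, we have $f_{\mathcal T}(w)\ge f_0(w)$ and $\mathbb Ef_{\mathcal T}(w)=Zf_0(w)$. By Markov's inequality, with probability at least $1-e^{-3k}$,
$$g_0(w)/Z\le g_{\mathcal T}(w)\le(1+e^{-2k})\,g_0(w).\tag{10}$$
Every query has $\xi\ge e^{-k}$, so (10) makes $g_0(w)$ a legal answer. Let the oracle answer $g_0(w)$ whenever this is legal.

Fix the algorithm's random choices and run it with the answers $g_0$. This determines at most $e^k$ queries and an output $\mathcal S$, all independent of $\mathcal T$. With probability $1-o(1)$, inequality (10) holds at every query and at $1_{\mathcal S}$. The true run then also returns $\mathcal S$, and
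$$\frac{g_{\mathcal T}(1_{\mathcal S})}{g_{\mathcal T}(1_{\mathcal T})}\le\frac{2Z\binom{|\mathcal S|}k}{\phi(k)}\le e^{(h(C)-1)k+o(k)} .$$
Averaging over the random choices yields one $\mathcal T$ for which this holds with probability $1-o(1)$. Finally, $Z\le\phi(k)$ gives $F^\star\le\ln\binom nk\le3k\ln k$. ∎

## C Proof of Theorem 2

We first allow a constant number of extra coordinates. Take $\beta=0$ and fix $\kappa\in(1,2]$. Let $u_i^0=\min\{1,Cz_i\}$. Let $Q$ consist of the states whose heavy coordinates equal $1$ and which satisfy $\sum_iu_i=\sum_iu_i^0$. This sum is at most $Ck$.

Define $\pi$ on $[0,1]$ by $\pi(0)=\pi(1)=0$ and $\pi''(s)=-1/(C(C-s))$. Then
$$\Pi(u)=\kappa\sum_{i\text{ light}}r_i\,\pi(u_i)$$
is a penalty, with $\Pi_u=\Pi$ and $a_i(u)=(C-u_i)/\kappa$.

**Objective.** We have
$$C\pi'(0)=\int_0^1\frac{1-s}{C-s}\,ds=1-h(C)+\ln C,$$
and the integral is less than $1$. Concavity gives $r_i\pi(u_i^0)\le m_i^0\,C\pi'(0)$ for light $i$. Since $\sum_im_i^0\le k$,
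$$\Pi(u^0)-\Delta\le\sum_{i\text{ light}}m_i^0\big(\kappa C\pi'(0)-\ln C\big)\le\max\{0,\kappa-h(C)\}\,k .$$
Apply Lemma 3 and let $\mathcal S$ be the support of the result. By (9),
$$F(\mathcal S)\le F^\star+\max\{0,\kappa-h(C)\}\,k+\epsilon.$$

**Size.** Let $N=|\mathcal N(u)|$ at the final state, and put $\rho=(1-1/\kappa)(1-1/C)$. If $N>0$, then $\dim(u)=N-1$, and (8) gives
$$N-1\le\sum_{i\in\mathcal N(u)}\Big(\frac{u_i}C+\frac{1-u_i/C}{\kappa}\Big)+10^{-3}\le(1-\rho)N+10^{-3}.$$
So $N\le2/\rho$ and $|\mathcal S|\le Ck+2/\rho$.

To obtain the stated bound, run this procedure with a scale $C_1\in(1,C)$ satisfying $h(C_1)\ge h(C)-\gamma/2$, and with $\kappa\le1+\gamma/2$. The output has size at most $Ck$ unless $k$ is bounded by a constant depending on $C$ and $\gamma$. In that case, enumerate all supports. ∎

## D Proof of Theorem 3

Here $C=2$ and $\beta=0$. Let $\mathcal M$ be the matroid.

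**Step 1: make the ratios $r_i$ constant on blocks.** We use the decomposition of [21]. Let $\mathcal E_1$ be a largest nonempty set maximizing $m^0(\mathcal T)/\mathrm{rk}(\mathcal T)$, and let $\varrho_1$ be this maximum. Contract $\mathcal E_1$ and repeat, obtaining $\mathcal E_2,\varrho_2$, and so on. Because $m^0>0$, each chosen set is a flat, so no loops arise. Maximality and $m^0\in P$ give $1\ge\varrho_1>\varrho_2>\dots>0$.

Let $\mathcal M'$ be the direct sum of the successive minors on the sets $\mathcal E_j$. Its independent sets are independent in $\mathcal M$. The vector $z'$ defined by $z_i'=m_i^0/\varrho_j$ on $\mathcal E_j$ lies in the base polytope of $\mathcal M'$, and $z'\ge m^0$. Moreover,
$$\sum_im_i^0\ln\frac{z_i}{z_i'}\le\sum_j\varrho_j\big(z(\mathcal E_j)-z'(\mathcal E_j)\big)\le0 .$$
The first inequality uses $\ln s\le s-1$. The second is summation by parts, since $z'$ is tight on each $\mathcal E_1\cup\dots\cup\mathcal E_j$.

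We may therefore replace $z$ by $z'$ and keep (4). Now $r_i=\varrho_j$ on $\mathcal E_j$. Let $u^0=2z$, and let $Q$ be the set of states $u$ with $u/2$ in the base polytope of $\mathcal M'$.

**Step 2: choose the penalty.** Define
$$K(u)=\tfrac12\sum_ir_i\min\{u_i,2-u_i\},\qquad\sigma(u)=\sum_{i\text{ light}}r_iu_i(1-u_i).$$
The function $K$ is affine on the states. We have $\sigma\le2K$, with strict inequality when $\mathcal N(u)\ne\emptyset$. By concavity, $s\ln(1/s)\ge(1-s)\ln2$ on $[\frac12,1]$. It follows that $\Delta\ge K(u^0)\ln2$.

For $s\in[0,2]$, let
$$a(s)=\max\{0.49,\ s-0.18\},\qquad\Xi(s)=\int_0^s\frac{ds'}{4a(s')}.$$
Set $\Pi=K\,\Xi(\sigma/K)$, with $\Pi=0$ when $K=0$. The function $\Xi$ is concave. So, with $s=\sigma(u)/K(u)$, the quadratic function
$$\Pi_u=\Xi'(s)\,\sigma+\big(\Xi(s)-s\,\Xi'(s)\big)K$$
dominates $\Pi$ and agrees with it at $u$. Thus $\Pi$ is a penalty, with $a_i(u)=a(s)$. Furthermore,
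$$\Xi(2)=\frac14\Big(\frac{0.67}{0.49}+\ln\frac{1.82}{0.49}\Big)<0.68<\ln2 .$$
Hence $\Pi(u^0)\le\Delta$. By (9), Lemma 3 returns a state $u$ with $F(\operatorname{supp}u)\le F^\star+\epsilon$.

**Step 3: the walk cannot stop early.** Suppose $\mathcal N=\mathcal N(u)$ is nonempty. We show that (8) fails.

Take a maximal chain of tight sets of $u/2$ in $\mathcal M'$ that contains every $\mathcal E_1\cup\dots\cup\mathcal E_j$. On each block $\mathcal B$, the ratios $r_i$ have a common value $r_{\mathcal B}$, and $u(\mathcal B)$ is an even integer. From now on we consider only blocks that meet $\mathcal N$.

Let $n_{\mathcal B}=|\mathcal B\cap\mathcal N|$, and let $n'_{\mathcal B}$ count the $i\in\mathcal B$ with $1<u_i<2$. Put $D_{\mathcal B}=n_{\mathcal B}+n'_{\mathcal B}-1$. Since $u(\mathcal B)$ is an integer, $D_{\mathcal B}\ge1$. Vectors supported on noninteger coordinates with zero sum on every block are parallel to the face. Therefore $\dim(u)\ge\sum_{\mathcal B}D_{\mathcal B}$.

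Let $s=\sigma(u)/K(u)<2$. Put $a^\ast=\frac12$ if $s<\frac23$, and $a^\ast=s$ otherwise. In both cases $a(s)\le a^\ast-0.01$. Define the surplus of a block by
$$e_{\mathcal B}=D_{\mathcal B}-\tfrac12\sum_{i\in\mathcal B\cap\mathcal N}(u_i+a^\ast).$$
We claim that $\sum_{\mathcal B}r_{\mathcal B}e_{\mathcal B}\ge0$.

*Case $s<\frac23$.* If $n'_{\mathcal B}\ge1$, then $e_{\mathcal B}\ge n_{\mathcal B}/4$. Otherwise $n_{\mathcal B}\ge2$, and $u(\mathcal B\cap\mathcal N)$ is an integer that is at most $n_{\mathcal B}-1$. Then $e_{\mathcal B}\ge(n_{\mathcal B}-2)/4\ge0$.

*Case $s\ge\frac23$.* Put $b=1-s/2$, so that $0<b\le s$. The inequality $b+u_i^2/b\ge2u_i$ rearranges to
$$1-\frac{u_i+s}2\ \ge\ \frac{u_i}2+\frac{u_i(1-u_i)-su_i/2}{b}.\tag{11}$$
Define
$$\sigma_{\mathcal B}=\sum_{i\in\mathcal B\cap\mathcal N}u_i(1-u_i),\qquad K_{\mathcal B}=\tfrac12\sum_{i\in\mathcal B}\min\{u_i,2-u_i\},\qquad w_{\mathcal B}=\tfrac12u(\mathcal B\cap\mathcal N).$$
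Sum (11) over $\mathcal B\cap\mathcal N$, and then use $w_{\mathcal B}\le K_{\mathcal B}$ and $s/b\ge1$:
$$e_{\mathcal B}\ \ge\ n'_{\mathcal B}-1+w_{\mathcal B}+\frac{\sigma_{\mathcal B}-sw_{\mathcal B}}b\ \ge\ \big(n'_{\mathcal B}-1+K_{\mathcal B}\big)+\frac{\sigma_{\mathcal B}-sK_{\mathcal B}}b .$$
The term in parentheses is nonnegative. This is clear if $n'_{\mathcal B}\ge1$. If $n'_{\mathcal B}=0$, then $2K_{\mathcal B}=u(\mathcal B)-2\,|\{i\in\mathcal B:u_i=2\}|$ is a positive even integer, so $K_{\mathcal B}\ge1$.

Since $\sum_{\mathcal B}r_{\mathcal B}\sigma_{\mathcal B}=\sigma$ and $\sum_{\mathcal B}r_{\mathcal B}K_{\mathcal B}\le K$, we obtain $\sum_{\mathcal B}r_{\mathcal B}e_{\mathcal B}\ge(\sigma-sK)/b=0$. This proves the claim.

The claim gives
$$\dim(u)-\tfrac12\sum_{i\in\mathcal N}r_i\big(u_i+a(s)\big)\ \ge\ \sum_{\mathcal B}\Big[(1-r_{\mathcal B})D_{\mathcal B}+r_{\mathcal B}e_{\mathcal B}+0.005\,r_{\mathcal B}n_{\mathcal B}\Big]\ \ge\ 0.005,$$
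which contradicts (8).

**Step 4: split the support.** We have shown that $\mathcal N(u)=\emptyset$. So $\mathcal S=\operatorname{supp}u$ satisfies $1_{\mathcal S}\le u$, and $1_{\mathcal S}/2$ lies in the matroid polytope. Hence $\mathcal S$ splits efficiently into two independent sets. The bound $F(\mathcal S)\le F^\star+\epsilon$ is the stated inequality. ∎

## E Proof of Theorem 4

Take $C=3+\lceil6\beta\rceil$ and $u_i^0=\min\{1,Cz_i\}$. Use the penalty
$$\Pi(u)=\frac1C\sum_{i\text{ light}}r_iu_i(1-u_i),$$
for which $a_i=\frac12$. Since $\ln C>1$, we have $\Pi(u^0)\le\sum_{i\text{ light}}m_i^0\le\Delta$.

We maintain $\ell$ matroids on shrinking ground sets, following the refinement idea of [22]. Let $Q$ consist of the states whose heavy coordinates equal $1$ and for which $u/C$ satisfies the rank constraints of every current matroid. Apply Lemma 3 with $\epsilon'=\epsilon/(2\ell n+2)$.

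Suppose it stops with $N=|\mathcal N(u)|>0$. Since $C\ge3(1+2\beta)$, inequality (8) and integrality give $\dim(u)\le N/2$. Take a maximal chain of tight sets in each matroid. The dimension is at least $N$ minus the number of blocks meeting $\mathcal N(u)$, so there are at least $N/2$ such blocks. Each element lies in at most $\ell$ blocks. Hence some block $\mathcal B=\mathcal T_2\setminus\mathcal T_1$, of some current matroid $\mathcal M$, contains between $1$ and $2\ell$ elements of $\mathcal N(u)$.

Because $\mathcal T_1$ and $\mathcal T_2$ are tight, the restrictions of $u/C$ lie in the polytopes of the three minors
$$\mathcal M|\mathcal T_1,\qquad(\mathcal M|\mathcal T_2)/\mathcal T_1,\qquad\mathcal M/\mathcal T_2 .$$
In the middle minor, the elements with $u_i=1$ split into $C$ independent sets, and every fractional element is an independent singleton. So $\mathcal B\cap\operatorname{supp}u$ splits into $C+2\ell$ independent sets of that minor. This remains true later, because zero coordinates never change.

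Replace $\mathcal M$ by the direct sum of the first and third minors, and apply Lemma 3 again. Each replacement shrinks a ground set, so there are at most $\ell n$ of them. The process ends with $u=1_{\mathcal S}$, and (9) gives $F(\mathcal S)\le F^\star+\epsilon$.

In each final matroid, the elements of $\mathcal S$ in its ground set split into $C$ independent sets. A union of one independent set from each of the three minors above is independent in $\mathcal M$. Undoing the replacements in reverse order therefore splits $\mathcal S$ into $C+2\ell$ independent sets of each original matroid. ∎
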